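# The statistical price of maximizing first in *Q*-learning

Claude

*Autonomous unpublished manuscript*

## Summary

Q-learning maximizes over future treatments and then fits a regression. Interactive Q-learning, or IQ-learning, reverses these steps in order to simplify model building. We show that the reversal also preserves information that no choice of regression method can recover. Consider a randomized trial with $T$ stages, linear conditional means, unspecified residual distributions and sufficiently many covariates. If every maximization is postponed, of order $\eta^{-2}$ patients suffice to estimate the first-stage Q-function of a given patient to accuracy $\eta$. The best procedure based on the Q-learning pseudo-outcome needs of order $\eta^{-(2^{T-1}+1)}$, even when all regression slopes and all later Q-functions are known. We also find the exact exponent when the interchange is made one stage at a time, and show that the parametric rate is attainable only when every maximization is postponed. The loss affects patient outcomes: up to logarithms, the minimax regret of Q-learning with $n$ patients is $n^{-(2^{T-2}+1)/(2^T+1)}$, against $n^{-1/2}$ after the full interchange.

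**Some key words:** Dynamic Treatment Regime; Metric Entropy; Minimax Lower Bound; Model-Free Learning.

## 1. Introduction

A dynamic treatment regime is usually estimated backwards in time. In Q-learning (Murphy, 2005), each patient's future is summarized by the predicted outcome under the best subsequent treatments, and this pseudo-outcome is regressed on current information. Laber et al. (2014) observed that the regression is nonlinear even when the underlying relationships are linear. Their two-stage method, IQ-learning, models the second-stage main effect and contrast before maximizing, and is root-$n$ consistent under a location-scale model with unspecified residual distribution.

Their work leaves two questions open. The first is whether the advantage is real or only a convenience. Q-learning can be combined with flexible regression (Zhao et al., 2011), and a sufficiently skilled analyst might hope to lose nothing by using it. The second is how far the interchange must be carried when there are more than two stages. One could model a main effect and a contrast at each stage, or postpone several maximizations at once.

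We answer both questions by bounding the accuracy of every procedure that uses a given set of responses. Maximizing first turns a root-$n$ problem into a nonparametric one whose dimension roughly doubles with each added stage. A partial interchange cannot restore the parametric rate.

Related comparisons of model-based and model-free methods appear in reinforcement learning. Tu and Recht (2019) and Cheikhi and Russo (2024) show that particular value-based algorithms lose factors polynomial in the dimension, at the same root-$n$ rate. Dong et al. (2020) show that Q-functions can be much harder to represent than the dynamics. Closest to our work, Sun et al. (2019) obtain an exponential separation in an online exploration problem, and we borrow their idea of defining a class of methods by what it may observe. Here treatments are uniformly randomized, baseline covariates are fully observed, and the separation is in the exponent of the convergence rate. To our knowledge, the lower bounds and exact exponents in Theorems 2 and 3 are new.

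## 2. Q- and IQ-Learning with Many Stages

### 2·1. Setup

The data are $n$ independent trajectories $(X_1,A_1,\ldots,X_T,A_T,Y)$, with covariates $X_t\in\mathbb R^d$, treatments $A_t\in\{-1,1\}$, and an outcome $Y$ for which larger values are better. Let $T\ge2$ and $K=2^{T-1}$, the number of treatment sequences that can follow the first decision. We take $d\ge K$; Remark 3 discusses smaller $d$. For a constant $L$, the model $\mathcal P$ consists of the laws satisfying the following conditions.

(A1) The vector $X_1$ takes values in $[-1,1]^d$ and has a density there of at least $1/L$. Each $A_t$ is uniform on $\{-1,1\}$ and independent of the past.

(A2) For $t<T$, $X_{t+1}=B_{t,A_t}X_t+\varepsilon_t$, where $\|B_{t,a}\|\le L$. Given the past and $A_t=a$, the residual $\varepsilon_t$ has an arbitrary law $\nu_{t,a}$ on the ball of radius $L$. For every $t$, $\operatorname{cov}(X_t)\succeq I/L$.

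(A3) Given the past and $A_T=a$, the outcome has mean $\alpha_a+\beta_a^\top X_T$ and differs from it by at most $L$. Also $|\alpha_a|,|\beta_a|\le L$.

Intercepts are absorbed in the residuals. For $T=2$ the contrast follows a linear location model of the kind used by Laber et al. (2014), with a separate residual law in each arm.

The Q-functions are defined on $\mathbb R^d$ by $Q_T(x,a)=\alpha_a+\beta_a^\top x$ and
$$
V_t(x)=\max_aQ_t(x,a),\qquad Q_t(x,a)=\int V_{t+1}(B_{t,a}x+e)\,\nu_{t,a}(de).\tag{1}
$$
The regret of a regime $\pi$ is its shortfall in mean outcome from the optimum,
$$
\operatorname{Reg}(\pi)=\sum_{t=1}^TE^\pi\{V_t(X_t)-Q_t(X_t,A_t)\}.\tag{2}
$$
Throughout, $L$ is fixed and sufficiently large given $T$ and $d$. The positive constants $c$ and $C$ may depend on $T,d,L$ and, in pointwise statements, on the point considered.

### 2·2. Q-Learning

Q-learning has three steps:

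**Q1** regress $Y$ on $(X_T,A_T)$ to obtain $\hat Q_T$;

**Q2** for $t=T-1,\ldots,1$, regress $\hat V_{t+1}(X_{t+1})=\max_a\hat Q_{t+1}(X_{t+1},a)$ on $(X_t,A_t)$ to obtain $\hat Q_t$;

**Q3** set $\hat\pi_t(x)=\arg\max_a\hat Q_t(x,a)$.

We place no restriction on the regression method in Step Q2.

### 2·3. IQ-Learning

The most direct extension of IQ-learning replaces the response in Step Q2 by the main effect and contrast, or equivalently by the pair $Q_{t+1}(X_{t+1},\pm1)$, and models their conditional distribution. We call this stagewise IQ-learning.

Full IQ-learning instead fits every regression before any maximization:

**IQ1** within each arm, regress $Y$ on $X_T$ and each $X_{t+1}$ on $X_t$ by least squares with an intercept, and project the estimates onto the parameter sets in (A2) and (A3), obtaining $\hat Q_T$ and $\hat B_{t,a}$;

**IQ2** for $t=T-1,\ldots,1$, with $n_{t,a}$ the size of the arm, set
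$$
\hat Q_t(x,a)=\frac1{n_{t,a}}\sum_{i:A_{t,i}=a}\max_{a'}\hat Q_{t+1}\{X_{t+1,i}+\hat B_{t,a}(x-X_{t,i}),a'\};
$$

**IQ3** set $\hat\pi_t(x)=\arg\max_a\hat Q_t(x,a)$.

Undefined estimates are set to zero. Step IQ2 iterates the residual averaging of Laber et al. (2014); Hu and Kallus (2020) use the same device for two-stage linear transitions.

### 2·4. The Depth of a Procedure

For $0\le j\le T-1$, let $Q^{(j)}(x;a_2,\ldots,a_{j+1})$ be the mean outcome from $X_2=x$ when the $j$ listed treatments are given and later treatments are chosen optimally. Thus $Q^{(0)}=V_2$, $Q^{(1)}=Q_2$, and $Q^{(T-1)}$ is affine in $x$.

A first-stage estimator or decision rule has *depth $k$* if it is a possibly randomized function of
$$
\big[X_{1,i},\ A_{1,i},\ \{Q^{(j)}(X_{2,i};\cdot):j\le k\}\big]\qquad(i=1,\ldots,n).
$$
It may also use the true density of $X_1$, all the matrices $B_{t,a}$, the outcome model, and the laws $\nu_{t,a}$ for $t\ge2$. Only the first-stage residual laws are withheld.

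Depths $0$, $1$ and $T-1$ are idealized versions of Q-learning, stagewise IQ-learning and full IQ-learning. A depth-0 procedure may use the whole conditional distribution of the pseudo-outcome.

### 2·5. Asymptotic Theory

All proofs are in the Supplementary Material. The first result is an elementary benchmark and requires no oracle knowledge.

**Theorem 1** (Full interchange). *Uniformly over $\mathcal P$, full IQ-learning satisfies*
$$
E\sup_{x\in[-1,1]^d,\,a}|\hat Q_1(x,a)-Q_1(x,a)|+E\operatorname{Reg}(\hat\pi)\le Cn^{-1/2}.
$$

Define
$$
\kappa_k=\max\{2^{T-1}-2^k,\ 2^{T-1-k}+1\},\qquad R_{n,k}(x)=\inf\sup_{\mathcal P}E\max_a|\hat Q_1(x,a)-Q_1(x,a)|,
$$
where the infimum is over estimators of depth $k$.

**Theorem 2** (An individual patient). *Fix $x\in(-1,1)^d$ and let $n$ be sufficiently large.*

1. *For $0\le k\le T-1$, $R_{n,k}(x)\ge cn^{-1/\kappa_k}$. Indeed, for every rule of depth $k$ there is a law in $\mathcal P$ under which $|Q_1(x,1)-Q_1(x,-1)|\ge cn^{-1/\kappa_k}$ and the rule selects the worse treatment at $x$ with probability at least $1/4$.*
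2. *For $k=0$ and $k=T-1$, $R_{n,k}(x)\le Cn^{-1/\kappa_k}$. For every $\delta>0$, $R_{n,1}(x)\le C_\delta n^{-1/\kappa_1+\delta}$.*

**Theorem 3** (Regret). *Let $n$ be sufficiently large.*

1. *Let $0\le k\le T-2$ and $m=2^{T-1-k}$. Every estimated regime whose first rule has depth $k$ satisfies*
$$
\sup_{\mathcal P}E\operatorname{Reg}(\hat\pi)\ge c\,n^{-(m+2)/(4m+2)}(\log n)^{-1/2}.
$$
2. *The exponent is sharp for $k=0$. There is a least squares implementation of Steps Q1–Q3, using no oracle knowledge, for which*
$$
\sup_{\mathcal P}E\operatorname{Reg}(\hat\pi)\le C\,n^{-(K+2)/(4K+2)}\log n .
$$

*Both statements also hold for the root integrated mean squared error of $\hat Q_1$.*

**Corollary 1.** *A first-stage procedure of depth $k$ can attain the rate $n^{-1/2}$ uniformly over $\mathcal P$, either pointwise or in regret, if and only if $k=T-1$.*

Table 1 expresses the results as sample sizes. Since $\kappa_k\ge2^{T-2}$ for every $k<T-1$, the pointwise exponent is exponential in $T$ even when only the last maximization is performed early.

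**Table 1.** *Exponent $\kappa$ in the minimax sample size $\eta^{-\kappa+o(1)}$ for accuracy $\eta$*

| Stages | Q-learning, pointwise | Stagewise IQ, pointwise | Q-learning, regret | Full IQ, pointwise |
|---|---|---|---|---|
| 2 | 3 | 2 | 5/2 | 2 |
| 3 | 5 | 3 | 3 | 2 |
| 4 | 9 | 6 | 17/5 | 2 |
| 5 | 17 | 14 | 11/3 | 2 |
| $T\ge4$ | $K+1$ | $K-2$ | $(4K+2)/(K+2)$ | 2 |

*Remark 1.* The separation does not require irregular residual laws. Suppose that all of them must have densities with $s$ derivatives bounded by a sufficiently large constant, for an integer $s\ge0$. The pointwise risk at depth 0 is still at least $cn^{-(s+2)/(2s+K+3)}$.

*Remark 2.* The lower bounds concern the exact responses that the algorithms set out to compute. They do not cover a scheme that transmits further information about $X_2$ through the error in an estimated response.

*Remark 3.* For $2\le d<K$, the depth-0 lower bounds hold with $K$ replaced by the largest power of two not exceeding $d$, by using Model B below with additional idle stages. We do not claim sharpness in that case, for the pointwise bounds with $1<k<T-1$, or for the regret bounds with $k>0$. The estimator in Theorem 3 searches a large finite set and serves only to identify the exponent.

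## 3. Least Favourable Generative Models

The lower bounds use two kinds of stage. At an *idle* stage, $X_{t+1}=X_t$ under either treatment. At a *splitting* stage the first $2b$ coordinates are active. Treatment $1$ retains the first $b$ of them and treatment $-1$ the other $b$. The retained coordinates become the active coordinates of $X_{t+1}$, and the rest are filled with independent uniform noise on $[-1,1]$. At stage $T$ we have $b=1$, and $Y$ is the retained coordinate.

If all remaining stages split, the value function is the largest active coordinate. If noise $\xi$ is added to the retained block at one split, that block is therefore worth
$$
G_b(z)=E\max_{i\le b}(z_i+\xi_i).
$$
For $b\ge2$, give $\xi$ a smooth, compactly supported density that is positive near zero, and then shift it by a multiple of $\mathbf 1=(1,\ldots,1)^\top$ so that $G_b(0)=0$. For $b=1$, take $\xi=0$. The function $G_b$ is smooth, convex and 1-Lipschitz, and $G_b(z+t\mathbf 1)=G_b(z)+t$.

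Put $J=2^k$ and $m=K/J$.

**Model A** $(1\le k\le T-2)$. There are $K$ active coordinates at stage 2. Stages $2,\ldots,T$ split, and noise is added at stage $k+1$. With $z^{(1)},\ldots,z^{(J)}$ the consecutive blocks of size $m$,
$$
V_2(z)=\max_{j\le J}G_m(z^{(j)}).
$$
The depth-$k$ responses are functions of the $J$ numbers $G_m(X_2^{(j)})$.

**Model B** $(0\le k\le T-2)$. There are $m$ active coordinates at stage 2. Stages $2,\ldots,k+1$ are idle, later stages split, and noise is added at stage $k+2$. Every depth-$k$ response equals $V_2(X_2)$, where
$$
V_2(z)=\max\{G_{m/2}(z^{(1)}),G_{m/2}(z^{(2)})\}.
$$

In both models $X_1$ is uniform, $B_{1,a}=rI$ for a small constant $r$, and $\varepsilon_1$ vanishes in the inactive coordinates. Conditions (A1)–(A3) hold for any first-stage residual laws supported in a fixed ball.

The curvature of $G_b$ allows us to perturb a residual law in a way that is visible at one covariate value and nearly cancels at others.

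**Lemma 1.** *Let $b\le K$ and $N=K+3$. There exist $r_0\in(0,1]$, a nonzero smooth $\psi$ supported in $[-1,1]$, and smooth functions $s_w$ on $\mathbb R^b$, $0<w\le1$, with the following properties. Each $s_w$ is supported in a fixed ball and in $\{|G_b|\le w\}$, and its derivatives of order $j\ge0$ are $O(w^{-1-j})$. For $|v|\le r_0$, the function*
$$
F_v(t)=\int 1\{G_b(e+v)\le t\}\,s_w(e)\,de
$$
*vanishes for $|t|>w+|v|$ and satisfies*
$$
|F_v(t)|+w|F_v'(t)|\le C(1+|v-t\mathbf 1|/w)^{-N},\qquad |F_v(t)-\psi(t/w)|\le C|v|/w.\tag{3}
$$

In particular, $\int s_w=0$ and $\|s_w\|_1\le C$. We take $r=r_0/(2d^{1/2})$.

## Supplementary Material

### S1. Structure of the Q-Functions and Proof of Theorem 1

**Lemma 2.** *The functions in (1) are convex, $C$-Lipschitz, and bounded by $C$ at zero. Each $V_t$ has the form $\gamma^\top x+f(\Pi x)$, where $|\gamma|\le C$, $f$ is convex and $C$-Lipschitz, and $\Pi$ is an orthogonal projection of rank at most $2^{T-t+1}-1$. The same holds for $Q_t(\cdot,a)$ with rank at most $2^{T-t}-1$.*

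*Proof.* The first assertion follows by induction. Define
$$
\Gamma_{T,a}=\{\beta_a\},\qquad \Gamma_t=\Gamma_{t,1}\cup\Gamma_{t,-1},\qquad \Gamma_{t,a}=B_{t,a}^\top\Gamma_{t+1}.
$$
Backward induction in (1) shows that
$$
\gamma^\top v=u\ \text{ for all }\gamma\in\Gamma_t\quad\Longrightarrow\quad V_t(x+v)=V_t(x)+u,\tag{4}
$$
and likewise for $\Gamma_{t,a}$ and $Q_t(\cdot,a)$. Let $\Pi$ project onto the span of the differences of elements of $\Gamma_t$, and choose any $\gamma\in\Gamma_t$. Then $V_t(x)=V_t(\Pi x)+\gamma^\top(x-\Pi x)$, and $|\Gamma_t|\le2^{T-t+1}$ gives the rank bound. The argument for $Q_t$ is identical. ∎

*Proof of Theorem 1.* Let $\rho_1=d^{1/2}$ and $\rho_{t+1}=3L\rho_t+L$. Then $|X_t|\le\rho_t$ under every regime. For $|x|\le\rho_t$, Step IQ2 evaluates $\hat Q_{t+1}$ only within radius $\rho_{t+1}$. Put $\Delta_t=\sup_{|x|\le\rho_t,a}|\hat Q_t-Q_t|$.

The data are bounded and $\operatorname{cov}(X_t)\succeq I/L$. Thus, outside an event of exponentially small probability, each arm has at least $n/4$ patients and a well-conditioned design. The projected least squares estimates therefore have mean error $O(n^{-1/2})$.

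The argument of $\hat Q_{t+1}$ in Step IQ2 equals $B_{t,a}x+\varepsilon_{t,i}+(\hat B_{t,a}-B_{t,a})(x-X_{t,i})$. Writing $\nu_{t,a}^n$ for the empirical law of the true residuals, we obtain
$$
\Delta_t\le\Delta_{t+1}+C\max_a\|\hat B_{t,a}-B_{t,a}\|+\sup_{|x|\le\rho_t,a}\Big|\int V_{t+1}(B_{t,a}x+e)\,(\nu^n_{t,a}-\nu_{t,a})(de)\Big|.
$$
The last supremum is over a bounded class that is Lipschitz in a $d$-dimensional parameter, so Dudley's entropy integral bounds its mean by $Cn^{-1/2}$. Hence $E\Delta_t\le Cn^{-1/2}$ for all $t$. By (2), the regret is at most $2\sum_t\Delta_t$. ∎

### S2. Proof of Lemma 1

Write $G=G_b$ and $H=\mathbf 1^\perp$. For a unit vector $\tau\in H$, the second derivative of $z\mapsto\max_i z_i$ in direction $\tau$ is a nonnegative measure. It gives positive mass to every neighbourhood of zero, since otherwise the maximum would be affine along $\tau$ near zero, forcing $\max_i\tau_i=\min_i\tau_i$. Thus $\tau^\top\nabla^2G(0)\tau>0$. By compactness and continuity, there is $r_0\in(0,1]$ such that
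$$
\tau^\top\nabla^2G(y)\tau\ge c\qquad(\tau\in H,\ |\tau|=1,\ |y|\le2r_0).\tag{5}
$$

Let $\zeta$ be a nonzero smooth function supported in $[-1,1]$, and put $\psi=\zeta^{(N)}$. Let $\chi$ be a smooth probability density on $H$ supported in $|y|\le r_0$; for $b=1$ it is the unit mass at zero. For $e=u\mathbf 1+y$ with $y\in H$, define
$$
s_w(e)=b^{-1/2}w^{-1}\psi'\{G(e)/w\}\chi(y).
$$
The support and derivative assertions are immediate.

Write $v=v_0\mathbf 1+\bar v$ with $\bar v\in H$. Since $G(e)=u+G(y)$, integration over $u$ gives
$$
F_v(t)=\int_H\psi\Big\{\frac{t-\phi(y)}w\Big\}\chi(y)\,dy,\qquad \phi(y)=G(y+v)-G(y).
$$
The bound $|\phi|\le|v|$ gives the support of $F_v$ and the second part of (3).

Also $|\phi-v_0|\le|\bar v|$, so $F_v(t)=0$ unless $|t-v_0|\le w+|\bar v|$. It therefore remains to bound $|F_v|+w|F_v'|$ by $C(w/|\bar v|)^N$ when $|\bar v|\ge w$. With $\tau=\bar v/|\bar v|$,
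$$
\frac{\partial_\tau\phi(y)}{|\bar v|}=\int_0^1\tau^\top\nabla^2G(y+u\bar v)\tau\,du .
$$
On the support of $\chi$ this function is bounded below by (5), and its derivatives are uniformly bounded. Use the identity
$$
\zeta^{(j)}\{(t-\phi)/w\}=-\frac{w}{\partial_\tau\phi}\,\partial_\tau\big[\zeta^{(j-1)}\{(t-\phi)/w\}\big]
$$
to integrate by parts $N$ times. Each step contributes a factor $O(w/|\bar v|)$. Starting from $j=N$ bounds $F_v$, and starting from $j=N+1$ bounds $wF_v'$. ∎

### S3. Proof of Theorem 2, Part 1

In each construction, arm $-1$ has a residual law $\nu_0$, and arm $1$ has one of two laws $\nu_\pm$ that give opposite contrasts at $x$. Suppose that, for one observation, each alternative has chi-squared divergence at most $c_0/n$ from the law using $\nu_0$ in both arms. For small $c_0$, the two laws of the whole sample are then within total variation $1/2$. Every rule errs with probability at least $1/4$ under one of them. Applying this to the sign of an estimated contrast gives the estimation bound.

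We work in the active coordinates and specify the law of $e=\varepsilon_1+rx$. Then $X_2=e+v$, where $v=r(X_1-x)$ and $|v|\le r_0$. A bar denotes projection onto $\mathbf 1^\perp$.

*The exponent $K-J$, for $1\le k\le T-2$.* Use Model A and Lemma 1 with $b=m$. Let $h_w$ be the probability density proportional to $(1+|e|/w)^{-m-1}$ on a large fixed ball in $\mathbb R^m$. Its normalizing factor is of order $w^{-m}$. Set
$$
p_w=\tfrac12h_w+\tfrac12|s_w|/\|s_w\|_1,\qquad \nu_0=p_w^{\otimes J},\qquad \nu_\pm=\nu_0\pm\theta s_w^{\otimes J}.
$$
These are probability laws for a sufficiently small constant $\theta$.

At $v=0$, the image of $s_w^{\otimes J}$ under $V_2$ has distribution function $\psi(t/w)^J$. The contrasts at $x$ are therefore $\mp\theta w\int\psi^J$, and the integral is positive because $J$ is even.

Consider one block, and write $v$ for its shift. Under $p_w$, the density $g_v(t)$ of $G_m(e+v)$ is at least
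$$
c\int_{y\perp\mathbf 1,\ |y|\le w}h_w\big[y+\{t-G_m(y)\}\mathbf 1-v\big]\,dy\ \ge\ cw^{-1}(1+|v-t\mathbf 1|/w)^{-m-1}
$$
on the support of $F_v$. By (3) and $2N\ge2m+3$,
$$
\int F_v'(t)^2/g_v(t)\,dt\le C(1+|\bar v|/w)^{-m}.
$$
Given $X_1$, the chi-squared divergence of the $J$ responses is $\theta^2$ times the product of these integrals over the blocks. The block shifts are independent, and each $\bar v$ has a bounded density in $m-1$ dimensions. Averaging over $X_1$ gives a divergence of at most $Cw^{J(m-1)}=Cw^{K-J}$. Take $w=cn^{-1/(K-J)}$.

*The exponent $m+1$, for $0\le k\le T-2$.* Use Model B and Lemma 1 with $b=m/2$. Let $g$ be a smooth, compactly supported probability density on $\mathbb R$, and define on $\mathbb R^m$
$$
\sigma_w(e)=\int g(u)\,s_w(e^{(1)}-u\mathbf 1)\,s_w(e^{(2)}-u\mathbf 1)\,du .
$$
This function integrates to zero and has $\|\sigma_w\|_1\le C$. Its derivatives of order $j\ge0$ are $O(w^{-1-j})$, because only an interval of length $2w$ contributes to the integral. It is supported in a fixed ball and in
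$$
\{e:|G_b(e^{(1)})-G_b(e^{(2)})|\le2w\}.\tag{6}
$$

Put $\Psi_v=F_{v^{(1)}}F_{v^{(2)}}$. The image of $\sigma_w$ under $e\mapsto V_2(e+v)$ is the convolution of $g$ with the signed measure whose distribution function is $\Psi_v$. It therefore has density $g'*\Psi_v$, supported in a fixed interval, and first moment $-\int\Psi_v$. By (3), $|\Psi_v(t)|\le C(1+|v-t\mathbf 1|/w)^{-N}$. Since $N\ge m+2$,
$$
\|g'*\Psi_v\|_\infty+\int|\Psi_v|\le Cw(1+|\bar v|/w)^{-m}.\tag{7}
$$
The integral $\int\Psi_v$ depends on $v$ only through $\bar v$. The second part of (3) and the support of $F_v$ then give, for a small constant $c_1$,
$$
\int\Psi_v\ge\frac w2\int\psi^2\qquad(|\bar v|\le c_1w).\tag{8}
$$

Let $\nu_*$ be uniform on a large fixed ball in $\mathbb R^m$. Because $V_2(z+u\mathbf 1)=V_2(z)+u$, the density of $V_2(e+v)$ under $\nu_*$ is bounded below on the fixed interval just mentioned, uniformly in $v$. Set
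$$
\nu_0=\tfrac12\nu_*+\tfrac12|\sigma_w|/\|\sigma_w\|_1,\qquad\nu_\pm=\nu_0\pm\theta\sigma_w,
$$
with $\theta$ a small constant. The contrasts at $x$ are $\mp\theta w\int\psi^2$. By (7), the divergence is at most
$$
C\theta^2w^2E(1+|\bar v|/w)^{-2m}\le C\theta^2w^{m+1}.
$$
Take $w=cn^{-1/(m+1)}$.

*The case $k=T-1$.* Make the intermediate stages idle and let $Y$ be the first coordinate of $X_T$. Let the first coordinate of $\varepsilon_1$ take values $\pm1$, with mean zero in arm $-1$ and mean $\pm cn^{-1/2}$ in arm $1$. The divergence is at most $c^2/n$, even with complete data. The three cases together give $\kappa_k$. ∎

*Proof of Remark 1.* Use Model B with $k=0$. Add smooth noise of a small fixed size to all coordinates at the later transitions, and to the inactive coordinates at the first. This changes the function that is convolved with the density of $\xi$ by a uniformly small amount. Hence (5) persists, and so does Lemma 1 after recentring $G_b$. Take for $\nu_0$ a smooth, compactly supported density that is positive on the large ball, and put $\theta=cw^{s+1}$. Then $\nu_\pm$ are densities with $s$ bounded derivatives. The contrast is of order $w^{s+2}$ and the divergence is $O(w^{2s+K+3})$, which gives the stated rate. ∎

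### S4. Proof of Theorem 2, Part 2

Fix a first-stage treatment $a$. Write $B=B_{1,a}$ and $v_i=X_{1,i}-x$.

*Depth $T-1$.* The responses determine $\gamma^\top X_{2,i}$ for every $\gamma\in\Gamma_2$. By (4), they determine $V_2(X_{2,i}-Bv_i)=V_2(Bx+\varepsilon_{1,i})$ for patients in arm $a$. The average of these variables has error $O(n^{-1/2})$.

*Depth $0$.* Take $\gamma$ and $\Pi$ from Lemma 2 for $V_2$. Average $V_2(X_{2,i})-\gamma^\top Bv_i$ over patients in arm $a$ with $|\Pi Bv_i|\le w$, returning zero if there are none. Each term has conditional mean within $Cw$ of $Q_1(x,a)$. Since $x$ is interior and $\Pi B$ has rank at most $K-1$, a patient qualifies with probability at least $cw^{K-1}$. The mean error is thus $O\{w+(nw^{K-1})^{-1/2}\}$. Take $w=n^{-1/(K+1)}$.

*Depth $1$.* Put $p=K/2-1$, so that $\kappa_1=\max(2p,p+2)$, and let $\eta=n^{-1/\kappa_1}$. With $\gamma_\pm$ from Lemma 2, define
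$$
Z_\pm(v)=Q_2(Bx+Bv+\varepsilon_1,\pm1)-\gamma_\pm^\top Bv .
$$
These random functions are $C$-Lipschitz and depend on $v$ only through $P_\pm v$, for known orthogonal projections $P_\pm$ of rank at most $p$. Each patient in arm $a$ reveals an independent copy of the pair at $v=v_i$. The target is
$$
Q_1(x,a)=\tfrac12E\{Z_+(0)+Z_-(0)+|Z_+(0)-Z_-(0)|\}.
$$

Rescale so that $|Z_\pm(0)|\le\pi/2$. On $[-\pi,\pi]$ the Fourier coefficients of $|z|$ are $O(l^{-2})$, so truncating the series at $l\le1/\eta$ costs $O(\eta)$. It suffices to prove the following claim for each fixed integer $q\ge1$, with constants allowed to depend on $q$.

*Claim.* Let $1\le l\le1/\eta$. Suppose that $f$ and $h$ are uniformly bounded, $Cl$-Lipschitz random functions of $P_+v$ and $P_-v$, respectively. Then $E\{f(0)h(0)\}$ can be estimated from the observed products $f(v_i)h(v_i)$ with mean error at most $Cn^{d/q}\eta l$.

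Indeed, apply the claim to $f=\exp(\mathrm ilZ_+)$ and $h=\exp(-\mathrm ilZ_-)$. For the linear terms, apply it with $l=1$, one factor equal to $Z_\pm$ truncated to $[-\pi/2,\pi/2]$, and the other equal to one. Summing the errors with weights $l^{-2}$ gives $Cn^{d/q}\eta\log n$, and $q$ is arbitrary.

To prove the claim we use a hyperbolic cross approximation, as in Smolyak (1963). Let $\varphi$ be an even Schwartz function whose Fourier transform equals one on the unit ball and vanishes outside the ball of radius two. Put $\lambda=(\eta l)^{-1/q}\in[1,n^{1/q}]$. For $0\le j\le q$, let $f_j$ and $h_j$ be the convolutions of $f$ and $h$ with $(l\lambda^j)^d\varphi(l\lambda^j\,\cdot)$, and let $f_{-1}=0$. Then $|f-f_j|+|h-h_j|\le C\lambda^{-j}$, so
$$
\Big\|fh-\sum_{j=0}^q(f_j-f_{j-1})h_{q-j}\Big\|_\infty\le C\lambda^{1-q}=C\lambda\eta l.\tag{9}
$$

The spectrum of term $j$ lies in the sum of two balls, of radii $2l\lambda^j$ and $2l\lambda^{q-j}$, in the ranges of $P_+$ and $P_-$. Comparing support functions shows that this sum is interior to the ellipsoid $\{\omega:\omega^\top\Sigma_j^{-1}\omega\le1\}$, where
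$$
\Sigma_j=8l^2(\lambda^{2j}P_++\lambda^{2q-2j}P_-)+n^{2/q}I .
$$
For positive semidefinite matrices, $\det(I+M_1+M_2)\le\det(I+M_1)\det(I+M_2)$. Therefore
$$
(\det\Sigma_j)^{1/2}\le Cn^{d/q}(l^2\lambda^q)^p=Cn^{d/q}(l/\eta)^p .
$$

Let $W_j(v)=(\det\Sigma_j)^{1/2}\varphi(\Sigma_j^{1/2}v)$, and define $W$ through its Fourier transform by $\widehat W=1-\prod_{j=0}^q(1-\widehat W_j)$. This kernel is a signed sum of a bounded number of convolutions of the $W_j$. Young's inequality and $\Sigma_j\succeq n^{2/q}I$ give
$$
\|W\|_1\le C,\qquad\|W\|_2^2\le Cn^{d/q}(l/\eta)^p,\qquad\int|v|^q|W(v)|\,dv\le C/n.\tag{10}
$$
Since $\widehat W=1$ on every ellipsoid, $W$ reproduces each term of the sum in (9). Thus $|\int Wfh-f(0)h(0)|\le C\lambda\eta l$.

With $p_X$ the density of $X_1$, use the estimator
$$
\frac2n\sum_{i:A_{1,i}=a}\frac{W(v_i)f(v_i)h(v_i)}{p_X(X_{1,i})},
$$
where each term uses that patient's copy of $(f,h)$. By the last bound in (10), restricting the integral to the covariate cube adds only $O(1/n)$ to the bias. The variance is at most $Cn^{d/q-1}(l/\eta)^p$. This is at most $Cn^{d/q}(\eta l)^2$, because
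$$
l^{p-2}\eta^{-p-2}\le\max(\eta^{-p-2},\eta^{-2p})=n\qquad(1\le l\le1/\eta).
$$
The claim follows. ∎

### S5. Proof of Theorem 3, Part 1

Use Model B, with $\sigma_w$ and $\nu_*$ as in Section S3. Put $D=m-1$ and $w=n^{-1/(2D+3)}$. In the $D$-dimensional space $\mathbf 1^\perp$, take a cubic grid of spacing $Mw$, where $M$ is a large constant. Choose one axis parallel to the vector that equals $1$ on the first block and $-1$ on the second. Let $z_1,\ldots,z_S$ be the grid points in the ball of radius $1/2$, so that $S\asymp w^{-D}$.

Give $\varepsilon_1$ the law $\nu_*$ in arm $-1$. For $\omega\in\{-1,1\}^S$, give it in arm $1$ the density
$$
\nu_\omega(e)=\nu_*(e)+\theta\sum_{j=1}^S\omega_j\sigma_w(e+rz_j),\qquad\theta=c\,w^{(D+1)/2}(\log n)^{-1/2}.
$$

*Positivity.* The difference in (6) changes at a constant nonzero rate along the distinguished axis. For each $e$, each grid line in that direction therefore contributes a bounded number of nonzero terms. There are $O(w^{1-D})$ such terms in all, each of size $O(1/w)$.

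The sum has bounded support and a Lipschitz constant polynomial in $n$. Hoeffding's inequality and a union bound over a polynomially fine grid show that, for at least half of all $\omega$, its supremum is at most $Cw^{-(D+1)/2}(\log n)^{1/2}$. For these $\omega$, and small $c$, $\nu_\omega$ is a probability density.

A Hamming ball of radius $S/4$ contains at most $2^Se^{-S/8}$ points. Greedy selection thus gives a set $\Omega$ of at least $e^{S/8}/2$ admissible vectors at mutual distance at least $S/4$.

*Separation.* Writing $x$ for the active baseline coordinates, the first-stage contrast is
$$
\tau_\omega(x)=-\theta\sum_j\omega_j\int\Psi_{r(x-z_j)} .
$$
Suppose that $|\bar x-z_j|\le c_1w$. By (8), term $j$ has magnitude at least $c\theta w$. By (7) and $m=D+1$, the other terms total at most $C\theta wM^{-D-1}$. For large $M$, $\tau_\omega$ therefore has sign $-\omega_j$ and magnitude at least $c\theta w$ on this set.

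These sets are disjoint, and each has probability at least $cw^D$. By (2), the regrets of any one first-stage rule under two distinct members of $\Omega$ sum to at least $c\theta w$, whatever the later rules.

*Information.* Summing (7) over the grid shows that the conditional density of the response differs from its density under $\nu_*$ by at most $C\theta w$. The latter is bounded below wherever the two differ. The Kullback–Leibler divergence of the whole sample from the law using $\nu_*$ is thus at most
$$
Cn\theta^2w^2\le Cw^{-D}/\log n=o(\log|\Omega|).
$$
Fano's inequality (Tsybakov, 2009, Ch. 2) now gives a maximal expected regret of at least
$$
c\theta w=c\,n^{-(D+3)/(4D+6)}(\log n)^{-1/2},
$$
which is the stated bound. The first-stage regret of the rule that maximizes $\hat Q_1$ is at most $\sum_aE|\hat Q_1(X_1,a)-Q_1(X_1,a)|$, so the estimation bound follows too. ∎

### S6. Proof of Theorem 3, Part 2

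The next lemma combines Maurey's sampling argument (Pisier, 1981) with the approximation of convex functions by tangent planes, in the manner of Dudley (1974). Its exponent is familiar for mixtures of absolute values of affine functions (Matoušek, 1996; Parhi and Nowak, 2023; Siegel and Xu, 2024). We need it for translates of an arbitrary convex function.

**Lemma 3.** *Let $D\ge1$, and let $f:\mathbb R^D\to\mathbb R$ be convex and $C$-Lipschitz with $|f(0)|\le C$. Consider the functions $x\mapsto\int f(x+e)\nu(de)$ on a fixed ball, where $\nu$ ranges over probability laws on a fixed ball. For $0<\eta<1/2$, this class has an $\eta$-net in the supremum norm of log-cardinality at most $C\eta^{-2D/(D+3)}\log^2(1/\eta)$.*

*Proof.* It suffices to construct a $C\eta$-net. By mollification we may assume that $f$ is continuously differentiable. Put $w=\eta^{2/(D+3)}$, $g_e(x)=f(x+e)+|x|^2$ and $g=\int g_e\,\nu(de)$. Define
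$$
\mathcal D_g(x,y)=g(x)-g(y)-\nabla g(y)^\top(x-y).
$$
Convexity gives
$$
|x-y|^2\le\mathcal D_g(x,y)\le\{\nabla g(x)-\nabla g(y)\}^\top(x-y).\tag{11}
$$

Choose a maximal set of points $y_1,\ldots,y_S$ in the ball whose gradients under $g$ are $w$-separated. Then $S\le Cw^{-D}$. By (11), every $x$ has an index $j$ with $\mathcal D_g(x,y_j)\le w^2$.

Round the coefficients of the tangent planes at the $y_j$ so that each plane changes by at most $w^2$ on the ball. Partition the ball according to which rounded plane is largest, breaking ties by index. On cell $j$ we have $\mathcal D_g(x,y_j)\le3w^2$, and hence $|x-y_j|\le2w$.

For $x$ in cell $j$ and $e\sim\nu$, the variable $\mathcal D_{g_e}(x,y_j)$ lies in $[0,Cw]$ and has mean $\mathcal D_g(x,y_j)\le3w^2$. Its variance is therefore at most $Cw^3$. Draw $R=\lceil Cw^{-D}\log(1/\eta)\rceil$ independent copies $e_1,\ldots,e_R$. By Bernstein's inequality and a union bound, some realization has sampling error at most
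$$
C\{w^{(D+3)/2}+w^{D+1}\}\le C\eta
$$
at every point of a fixed $\eta$-grid in the ball.

On that grid, $g$ is thus within $C\eta$ of $R^{-1}\sum_ig_{e_i}$ plus a function that is affine on each cell, with bounded coefficients. Record the rounded tangent planes, together with the $e_i$ and these affine coefficients rounded to accuracy $\eta$. The logarithm of the number of possible records is at most $C(R+S)\log(1/\eta)$. Two functions with the same record differ by at most $C\eta$ on the grid, and hence everywhere by Lipschitz continuity. ∎

*Proof of Theorem 3, Part 2.* Put $D=K-1$ and $\eta=n^{-(D+3)/(4D+6)}$. Divide the sample into $T$ nearly equal parts, one for each stage. In each arm, perform least squares over an $\eta$-net contained in the following class, with distances measured on the ball of radius $\rho_t$. At stage $T$ the class consists of the affine functions allowed by (A3). At stage $t<T$ it is
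$$
\Big\{x\mapsto\int\hat V_{t+1}(Bx+e)\,\nu(de):\ \|B\|\le L,\ \nu(|e|\le L)=1\Big\}.
$$

By induction, the fitted functions satisfy a recursion of the form (1), so Lemma 2 applies to $\hat V_{t+1}$ with rank at most $D$. Discretize $B$ and the mean of $\nu$, and apply Lemma 3 to the nonlinear part. This gives a net $\mathcal N$ with
$$
\log|\mathcal N|\le C\eta^{-2D/(D+3)}\log^2n=Cn\eta^2\log^2n .
$$

Conditional on the parts of the sample used at later stages, the regression function belongs to the class. For bounded responses, least squares over a finite bounded class has expected integrated squared error at most twice the smallest such error in the class, plus $C(1+\log|\mathcal N|)/n$ (Györfi et al., 2002, Theorem 7.1). Each regression therefore has root mean squared error at most $C\eta\log n$.

Let $\delta_t^2=\sum_aE\{\hat Q_t(X_t,a)-Q_t(X_t,a)\}^2$, with $X_t$ taken from an independent trajectory. Jensen's inequality and equal randomization give
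$$
\delta_T\le C\eta\log n,\qquad\delta_t\le C\eta\log n+2^{1/2}\delta_{t+1}.
$$
Thus every $\delta_t$ is $O(\eta\log n)$. Under any regime, the law of $X_t$ has density at most $2^{t-1}$ with respect to its law in the trial. By (2), $E\operatorname{Reg}(\hat\pi)\le\sum_t2^t\delta_t\le C\eta\log n$. ∎
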